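\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\Psihat}{\hat{\Psi}}
\newcommand{\Psiown}{\hat{\Psi}_{\mathrm{own}}}
\newcommand{\sigIF}{\sigma^2_{\mathrm{IF}}}
\newcommand{\sigown}{\sigma^2_{\mathrm{own}}}
\newcommand{\sigsand}{\sigma^2_{\mathrm{sand}}}
\newcommand{\kM}{\kappa_{\mathrm{M}}}
\newcommand{\VarSand}{\widehat{\mathrm{Var}}_{\mathrm{Sand}}}
\newcommand{\VarJK}{\widehat{\mathrm{Var}}_{\mathrm{JK}}}
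\newcommand{\VarBoot}{\widehat{\mathrm{Var}}_{\mathrm{Boot}}}

\begin{document}
\title{Short Proofs for Variance Inference Beyond the Sandwich}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Wu (2026) show that the sandwich estimator can miss a first-order variance contribution from the remainder of a von~Mises expansion, and give conditions under which resampling recovers it. We give shorter, self-contained proofs under weaker hypotheses. Both regimes of their jackknife theorem follow from one identity and one use of the triangle inequality. Their own-cluster theorem, which has the longest proof in their paper, follows from a single expansion that covers both of its estimators. The remainder in that expansion is bounded on every sample, so no exceptional event or concentration inequality is needed, and second moments replace fourth moments. The short proofs of their other five theorems are included.
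\end{abstract}

\section{Introduction}

Consider an estimator of a real parameter $\Psi_0$, written as an average plus a remainder,
\begin{equation}
  \Psihat-\Psi_0=\frac1n\sum_{i=1}^n D^*(O_i)+R_n .
  \label{eq:vm}
\end{equation}
\citet{liwu} study variance estimation when $n\Var(R_n)\to c_R$, possibly with $c_R>0$. If the two terms are asymptotically uncorrelated, the scaled variance of $\Psihat$ tends to $\sigIF+c_R$, where $\sigIF=\Var\{D^*(O)\}$. Their central result, Theorem~5.1, says that under a leave-one-out condition the jackknife attains this limit, whereas the sandwich attains only $\sigIF$. Their longest argument proves Theorem~6.1, on a stepped-wedge estimator adjusted by each cluster's own mean residual. They do not label one theorem as the main one, so we prove all seven of their theorems. The simplification lies in the two just named.

The original jackknife proof (their Supplement S5.3--S5.5) uses an expansion lemma, a stabilization proposition, and a three-term decomposition whose mixed term is handled separately in each regime. We work with the standard deviation, which is a seminorm. The linearization error can then be removed before any square is expanded, and the two regimes become one calculation. Their moment and conditional-independence assumptions on the linearizing variables are not needed.

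The original own-cluster proof (their Supplement S8, Steps 1--5) expands two estimators and two sandwiches in probability. It then upgrades the estimator expansions to mean square, using fourth moments, the Marcinkiewicz--Zygmund and Hoeffding inequalities, and a separate analysis of the event on which a denominator is truncated. Two observations shorten this. First, the two estimators are the same weighted residual average with different weights. Second, the effect of truncation is itself at most quadratic, because $(x-c/2)_+\le x^2/(2c)$ for $c>0$. The whole remainder therefore obeys one deterministic bound, and its mean square can be read off directly.

The tools are classical. Writing the jackknife as a sample variance of pseudo-values goes back to \citet{tukey}. Mean-square conditions on remainder differences appear in \citet{shaowu} and, for the grouped jackknife, in \citet{vfold}; a squared form of the perturbation inequality is used for a jackknife by \citet[eq.~(5.23)]{lahiri}. Control of bootstrap moments by the Mallows distance is due to \citet{bf}. The extra term in the own-cluster influence function is an instance of the first-step correction for two-step estimators \citep[Section~6]{nm}. The theorems, the model and the limiting constants are Li and Wu's, and theirs are the only earlier proofs of these statements that we know. No lemma from any of these works is used below.

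\section{Setup and a Basic Inequality}

Write $D_i=D^*(O_i)$ and $\|X\|_2=(\EE X^2)^{1/2}$, and let $|\cdot|$ be the Euclidean norm. For $x\in\mathbb R^n$, put $\bar x=n^{-1}\sum_i x_i$ and $s^2(x)=(n-1)^{-1}\sum_i(x_i-\bar x)^2$. Products under a bar are taken coordinatewise.

\begin{assumption}[Sampling and Moments]\label{ass:basic}
For each $n$, the observations $O_1,\dots,O_n$ are i.i.d., and \eqref{eq:vm} holds with $\EE D_i=0$, $\EE D_i^2=\sigIF\in(0,\infty)$ and $\EE R_n^2<\infty$. If the law of $D_i$ varies with $n$, then $\sup_n\EE D_i^4<\infty$.
\end{assumption}

This is implied by Assumptions 2.1--2.3 of \citet{liwu}. The law of large numbers, or Chebyshev's inequality in the triangular case, gives
\begin{equation}
  \bar D\toP0,\qquad \overline{D^2}\toP\sigIF .
  \label{eq:lln}
\end{equation}
We call the cross term \emph{negligible} if $n\Cov(\bar D,R_n)\to0$.

\begin{lemma}[Standard Deviation Is a Seminorm]\label{lem:sd}
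For $x,y\in\mathbb R^n$ and square-integrable random variables $X,Y$,
\[
  |s(x)-s(y)|\le\frac{|x-y|}{\sqrt{n-1}},\qquad
  |\sd(X)-\sd(Y)|\le\|X-Y\|_2 .
\]
\end{lemma}

\begin{proof}
Apply the triangle inequality to the centered quantities. Centering is an orthogonal projection, so it does not increase the norm of their difference.
\end{proof}

\section{Variance Decomposition and Sandwich Consistency}

The sandwich built from scores $\hat D_1,\dots,\hat D_n$ is $\VarSand=s^2(\hat D)/n$.

\begin{theorem}[Decomposition and Sandwich; Li and Wu's Theorems 3.1 and 4.1]\label{thm:sand}
Under Assumption~\ref{ass:basic},
\begin{equation}
  n\Var(\Psihat)=\sigIF+n\Var(R_n)+2n\Cov(\bar D,R_n).
  \label{eq:decomp}
\end{equation}
If $n^{-1}\sum_i(\hat D_i-D_i)^2\toP0$, then $n\VarSand\toP\sigIF$. Whenever $n\VarSand\toP\sigIF$ and the cross term is negligible:
\begin{enumerate}[label=\roman*.]
\item $\VarSand/\Var(\Psihat)\toP1$ if and only if $n\Var(R_n)\to0$;
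\item if $n\Var(R_n)\to c_R$, then $\Var(\Psihat)-\VarSand=c_R/n+o_P(n^{-1})$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} Given in Supplement~\ref{sm:sand}.

\section{Resampling-Based Variance Estimators}

\subsection{The Jackknife}

Let $\Psihat^{(-i)}$ be the estimate without observation $i$. Define its remainder and the deletion difference $\Delta_i$ (called $b_i$ by Li and Wu) by
\[
  \Psihat^{(-i)}-\Psi_0=\frac1{n-1}\sum_{k\ne i}D_k+R_n^{(-i)},
  \qquad \Delta_i=R_n^{(-i)}-R_n .
\]
The jackknife variance is
\[
  \VarJK=\frac{n-1}{n}\sum_i\Bigl(\Psihat^{(-i)}-\frac1n\sum_k\Psihat^{(-k)}\Bigr)^2 .
\]

\begin{assumption}[Mean-Square Linearization]\label{ass:loo}
There are random variables $\psi_i=\psi_{n,i}$ and a constant $\nu\ge0$ such that
\[
  \overline{(n\Delta+\psi)^2}\toP0,\qquad
  \bar\psi\toP0,\qquad
  \overline{\psi^2}\toP\nu,\qquad
  \overline{D\psi}\toP0 .
\]
\end{assumption}

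\begin{theorem}[Jackknife Consistency; Li and Wu's Theorem 5.1]\label{thm:jk}
Let Assumption~\ref{ass:basic} hold. Then Assumption~\ref{ass:loo} implies $n\VarJK\toP\sigIF+\nu$. In particular:
\begin{enumerate}[label=\roman*.]
\item \emph{(Strong decay.)} If $\sum_i\Delta_i^2=o_P(n^{-1})$, then $n\VarJK\toP\sigIF$.
\item \emph{(Near boundary.)} If $n\Var(R_n)\to c_R$ and Assumption~\ref{ass:loo} holds with $\nu=c_R$, then $n\VarJK\toP\sigIF+c_R$. If the cross term is also negligible, then $\VarJK/\Var(\Psihat)\toP1$, while a sandwich with consistent scores has $n\VarSand\toP\sigIF$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} Given in Supplement~\ref{sm:jk}.

\begin{remark}[Comparison of hypotheses]
Li and Wu's Assumption 5.1 requires $\max_i|n\Delta_i+\psi_i|\toP0$, which implies our first limit. Its parts (i)--(iii) are our other three limits with $\nu=c_R$. Its part (iv) and its conditional-independence clause are not used here. The mean-square form already occurs in their Gaussian example (their Supplement S10), where $\nu=2c_R$.
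\end{remark}

\subsection{The Bootstrap and Wald Intervals}

Put $T_n=\sqrt n(\Psihat-\Psi_0)$ and $T_n^*=\sqrt n(\Psihat^*-\Psihat)$, where $\Psihat^*$ is computed from a pairs-bootstrap sample. A star on $\EE$, $\sd$ or the law $\mathcal L$ denotes conditioning on the data. Let $\VarBoot$ be the sample variance of $B$ conditionally independent copies of $\Psihat^*$. The Mallows distance $d_2$ between two laws is the infimum of $\|X-Y\|_2$ over their couplings.

\begin{theorem}[Bootstrap Consistency; Li and Wu's Theorem 5.2]\label{thm:boot}
Suppose that $\sup_n\EE T_n^2<\infty$, that $\EE^*|T_n^*|^2<\infty$ almost surely, and that $d_2\{\mathcal L^*(T_n^*),\mathcal L(T_n)\}\toP0$. Then
\[
  n\{\VarBoot-\Var(\Psihat)\}\toP0
\]
when first $B\to\infty$ and then $n\to\infty$. If $\EE^*|T_n^*|^4=O_P(1)$, the same holds along every sequence $B_n\to\infty$.
\end{theorem}

\noindent\emph{Proof.} Given in Supplement~\ref{sm:boot}.

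\begin{theorem}[Wald Intervals; Li and Wu's Theorems 5.3 and 5.4]
Let Assumption~\ref{ass:basic} hold, with $n\Var(R_n)\to c_R$, a negligible cross term, and $T_n\Rightarrow N(0,\sigIF+c_R)$. Let $\hat V$ be either $\VarJK$, under Assumption~\ref{ass:loo} with $\nu=c_R$, or $\VarBoot$, under the conditions of Theorem~\ref{thm:boot}. Then $(\Psihat-\Psi_0)/\hat V^{1/2}\Rightarrow N(0,1)$, so the coverage of $\Psihat\pm z_{\alpha/2}\hat V^{1/2}$ tends to $1-\alpha$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:jk}, or by Theorem~\ref{thm:boot} and \eqref{eq:decomp}, $n\hat V\toP\sigIF+c_R>0$. As in \citet{liwu}, Slutsky's theorem finishes the proof.
\end{proof}

\section{Clustered Data and Own-Cluster Adjustment}

\paragraph{Model (M).}
There are $J$ i.i.d.\ clusters, each with $m$ individuals in each of $T$ periods, and
\[
  Y_{ijt}=\beta A_{jt}+\gamma_t+b_j+\varepsilon_{ijt},\qquad
  A_{jt}=1\{\tau_j\le t\}.
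\]
The probabilities $g_t=\EE A_{jt}\in(0,1)$ are known. The crossover time $\tau_j$, the cluster effect $b_j$ and the identically distributed errors $\varepsilon_{ijt}$ are mutually independent. The effects and errors are centered, with variances satisfying $0<\sigma_b^2+\sigma_\varepsilon^2<\infty$. Li and Wu also assume fourth moments, which we do not need.

Let $A_j,g,\gamma\in\mathbb R^T$ collect the period values, and let $Y_j\in\mathbb R^T$ collect the period means of cluster $j$. The error vector $e_j=Y_j-\beta A_j-\gamma$ has coordinates $b_j+m^{-1}\sum_i\varepsilon_{ijt}$. With $\one$ the vector of ones, put
\begin{gather*}
  h_{jt}=\frac{A_{jt}-g_t}{g_t(1-g_t)},\qquad
  c_g=\sum_tg_t(1-g_t),\qquad
  \tilde a_j=\frac{A_j-g}{c_g},\\
  \bar h_j=\frac{\one^\top h_j}{T},\qquad
  a_j=\one^\top\tilde a_j,\qquad
  \kM=\EE\Bigl[\bar h_j\,\frac{\one^\top A_j}{T}\Bigr].
\end{gather*}

\paragraph{Estimators.}
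Fix folds $I_1,\dots,I_V$, $V\ge2$, whose sizes satisfy $|J_v-J/V|\le1$. Write $P_{-v}$ for the average over clusters outside $I_v$. Set $p_v=P_{-v}A$, $q_v=\sum_tp_{vt}(1-p_{vt})$ and $\tilde q_v=\max(q_v,c_g/2)$. Li and Wu's stabilized least-squares fit, with the intercept absorbed into the period effects, is
\begin{equation}
  \hat\beta_v=\frac{P_{-v}\{(A-p_v)^\top Y\}}{\tilde q_v},\qquad
  \hat\gamma_v=P_{-v}Y-\hat\beta_vp_v .
  \label{eq:fit}
\end{equation}
For $j\in I_v$, let $\hat e_j=Y_j-\hat\beta_vA_j-\hat\gamma_v$. Given weights $w_j\in\mathbb R^T$, define the scores
\[
  S_j=\hat\beta_v+w_j^\top\hat e_j .
\]
The cross-fitted estimator $\Psihat$ is $\bar S$ with $w_j=h_j/T$. The own-cluster estimator $\Psiown$ first adds the mean residual $\bar r_j=\one^\top\hat e_j/T$ to the fitted values of cluster $j$. This leaves the fitted contrast $\hat\beta_v$ unchanged, and
\[
  h_j^\top(\hat e_j-\bar r_j\one)=(h_j-\bar h_j\one)^\top\hat e_j .
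\]
Thus $\Psiown$ is $\bar S$ with $w_j=(h_j-\bar h_j\one)/T$. In both cases the plug-in influence curve is $S_j-\bar S$, so the cluster sandwich is $\VarSand=s^2(S)/J$. One proposition therefore covers both estimators. All limits are as $J\to\infty$ with $m$, $T$ and $V$ fixed.

\begin{proposition}[Weighted Residual Expansion]\label{prop:w}
In model (M), let $w_j=w(A_j)$ for a fixed function $w$ with $\EE w_j=0$, and put $\kappa=1-\EE[w_j^\top A_j]$. Then
\[
  \Bigl\|\bar S-\beta-\frac1J\sum_j(w_j+\kappa\tilde a_j)^\top e_j\Bigr\|_2=O(J^{-1}),
  \qquad
  s^2(S)\toP\Var(w_j^\top e_j).
\]
\end{proposition}

\noindent\emph{Proof.} Given in Supplement~\ref{sm:w}.

\medskip
The sandwich sees the weight $w_j$, while the estimator fluctuates with the weight $w_j+\kappa\tilde a_j$. To state the two special cases, put $c_{jt}=h_{jt}-\bar h_j+\kM T\tilde a_{jt}$ and
\begin{gather*}
  D_j=\bar h_jb_j+\frac1{mT}\sum_{i,t}h_{jt}\varepsilon_{ijt},\qquad
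  \phi_j=\kM a_jb_j+\frac1{mT}\sum_{i,t}c_{jt}\varepsilon_{ijt},\\
  \EE[h^2]=\frac1T\sum_t\EE h_{jt}^2=\frac1T\sum_t\frac1{g_t(1-g_t)},\qquad
  \EE[c^2]=\frac1T\sum_t\EE c_{jt}^2 .
\end{gather*}

\begin{theorem}[Own-Cluster Limits; Li and Wu's Theorem 6.1]\label{thm:own}
In model (M) the following hold. Each $O(J^{-1})$ term is of that order in $L^2$, and hence in probability.
\begin{enumerate}[label=\roman*.]
\item $\Psihat=\beta+\bar D+O(J^{-1})$. Moreover $J\Var(\Psihat)\to\sigIF$ and $J\VarSand(\Psihat)\toP\sigIF$, where
\[
  \sigIF=\sigma_b^2\,\EE[\bar h_j^2]+\frac{\sigma_\varepsilon^2\,\EE[h^2]}{mT}.
\]
\item $\Psiown=\beta+\bar\phi+O(J^{-1})$ and $\sqrt J(\Psiown-\beta)\Rightarrow N(0,\sigown)$, where
\[
  \sigown=\kM^2\,\EE[a_j^2]\,\sigma_b^2+\frac{\sigma_\varepsilon^2\,\EE[c^2]}{mT}>0 .
\]
\item $J\VarSand(\Psiown)\toP\sigsand=\sigma_\varepsilon^2\{\EE[h^2]-\EE[\bar h_j^2]\}/(mT)$, and
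\[
  \frac{\VarSand(\Psiown)}{\Var(\Psiown)}\toP\rho_{\mathrm{own}}=\frac{\sigsand}{\sigown}.
\]
If $\sigma_b^2>0$, then $\rho_{\mathrm{own}}\le\sigsand/(\kM^2\EE[a_j^2]\sigma_b^2)$, which tends to zero as $m\to\infty$.
\item For $R_J=\Psiown-\beta-\bar D$,
\[
  J\Var(R_J)\to\EE[(\phi_j-D_j)^2],\qquad
  2J\Cov(\bar D,R_J)\to2\EE[D_j(\phi_j-D_j)].
\]
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} Given in Supplement~\ref{sm:own}.

\section{Discussion}

Apart from \eqref{eq:lln}, the jackknife theorem is a statement of Euclidean geometry. In an application, the probabilistic work lies in checking that $\nu=c_R$, which is a hypothesis both here and in \citet{liwu}. Their Gaussian example shows that it can fail, in line with the upward bias found by \citet{es}.

In the clustered model, the first-order mismatch comes from the single number $\kappa$. Inverse-probability weights have $\kappa=0$, and centering them within a cluster gives $\kappa=\kM>0$. The proof never uses independence between training and evaluation folds. Its moment condition is the weakest possible for the stated formulas, since they contain $\sigma_b^2$ and $\sigma_\varepsilon^2$.

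We have not revisited Li and Wu's auxiliary propositions, examples or simulations, or their remark on the jackknife in model (M). The theorems above do not depend on them.

\appendix
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\renewcommand{\theHequation}{supp.\arabic{equation}}

\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:sand} (Decomposition and Sandwich)}\label{sm:sand}

This argument is essentially Li and Wu's. Taking variances in \eqref{eq:vm} gives \eqref{eq:decomp}. For consistent scores, Lemma~\ref{lem:sd} gives $s(\hat D)-s(D)\toP0$, and $s^2(D)\toP\sigIF$ by \eqref{eq:lln}. Parts (i) and (ii) follow by taking the ratio and the difference of $n\VarSand=\sigIF+o_P(1)$ and $n\Var(\Psihat)=\sigIF+n\Var(R_n)+o(1)$. \qed

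\section{Proof of Theorem~\ref{thm:jk} (Jackknife Consistency)}\label{sm:jk}

Up to a term that does not depend on $i$, $(n-1)\Psihat^{(-i)}$ equals $-D_i+(n-1)\Delta_i$. Hence, with $\lambda=(n-1)/n$,
\[
  (n\VarJK)^{1/2}
  =s\bigl(D-(n-1)\Delta\bigr)
  =s\bigl(D+\lambda\psi-\lambda(n\Delta+\psi)\bigr)
  =s(D+\lambda\psi)+o_P(1),
\]
by Lemma~\ref{lem:sd} and the first limit in Assumption~\ref{ass:loo}. The other three limits and \eqref{eq:lln} give
\[
  \lambda\,s^2(D+\lambda\psi)
  =\overline{D^2}+2\lambda\overline{D\psi}+\lambda^2\overline{\psi^2}-(\bar D+\lambda\bar\psi)^2
  \toP\sigIF+\nu .
\]
Since $\lambda\to1$, the first claim follows. Part (i) is the case $\psi=0$. Part (ii) is the case $\nu=c_R$, combined with Theorem~\ref{thm:sand}. \qed

\section{Proof of Theorem~\ref{thm:boot} (Bootstrap Consistency)}\label{sm:boot}

Taking the infimum over couplings in Lemma~\ref{lem:sd} gives
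\[
  |\sd^*(T_n^*)-\sd(T_n)|\le d_2\{\mathcal L^*(T_n^*),\mathcal L(T_n)\}\toP0 .
\]
As $\sd(T_n)$ is bounded, $\sd^*(T_n^*)^2=n\Var(\Psihat)+o_P(1)$. Now $n\VarBoot$ is the sample variance of $B$ conditionally i.i.d.\ copies of $T_n^*$. For fixed $n$ it tends almost surely to $\sd^*(T_n^*)^2$, which gives the iterated limit.

For the joint limit, the Monte Carlo averages of $T_n^*$ and $(T_n^*)^2$ have conditional variances at most $(1+\EE^*|T_n^*|^4)/B_n=o_P(1)$. By Chebyshev's inequality they are within $o_P(1)$ of their conditional means, which are $O_P(1)$. Thus $n\VarBoot=\sd^*(T_n^*)^2+o_P(1)$. \qed

\section{Proof of Proposition~\ref{prop:w} (Weighted Residual Expansion)}\label{sm:w}

Take $J\ge2V$, so that every fold and every training set has at least $J/(2V)$ clusters. Constants $C$ depend neither on $J$ nor on the sample. Define
\[
  \xi_j=\tilde a_j^\top e_j,\qquad
  z_j=(1-w_j^\top A_j,\,-w_j),\qquad
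  \delta_v=(\hat\beta_v-\beta,\,\hat\gamma_v-\gamma).
\]
The vector $z_j\in\mathbb R^{1+T}$ has mean $(\kappa,0)$, and it is bounded because $A_j$ takes finitely many values. Let $\bar z_v$ be its average over $I_v$. We measure design imbalance and noise by
\[
  U=\sum_v\bigl(|p_v-g|+|\bar z_v-\EE z_j|\bigr),\qquad
  W=\sum_v\bigl(|P_{-v}\xi|+|P_{-v}e|\bigr).
\]
The variable $U$ is a bounded function of $\mathcal A=(A_1,\dots,A_J)$. An average of $M$ centered i.i.d.\ scalars $X_k$ has fourth moment at most $3\EE X_1^4/M^2$, as one sees by expanding the power. Given $\mathcal A$, the pairs $(\xi_j,e_j)$ are independent and centered, with bounded second moments. Therefore
\begin{equation}
  \EE U^4\le \frac C{J^2},\qquad
  \EE[W^2\mid\mathcal A]\le\frac CJ,\qquad
  \EE[U^2W^2]\le\frac CJ\,\EE U^2\le\frac C{J^2}.
  \label{eq:mom}
\end{equation}

\paragraph{Step 1: the training fit.}
Substitute $Y=\beta A+\gamma+e$ in \eqref{eq:fit}. Since $A$ has binary entries, $P_{-v}\{(A-p_v)^\top A\}=q_v$, and the term in $\gamma$ averages to zero. We obtain the exact identity
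\[
  \eta_v:=\hat\beta_v-\beta-P_{-v}\xi
  =\frac{(q_v-\tilde q_v)\beta+(c_g-\tilde q_v)P_{-v}\xi-(p_v-g)^\top P_{-v}e}{\tilde q_v}.
\]
Put $x=c_g-q_v$. The map $p\mapsto p(1-p)$ is $1$-Lipschitz on $[0,1]$, so $|x|\le\sqrt T\,U$. Also
\[
  \tilde q_v\ge\frac{c_g}2,\qquad
  |c_g-\tilde q_v|\le|x|,\qquad
  \tilde q_v-q_v=\Bigl(x-\frac{c_g}2\Bigr)_+\le\frac{x^2}{2c_g},
\]
the last because $(x-c_g)^2\ge0$. Finally, $\hat\gamma_v-\gamma=P_{-v}e-(\hat\beta_v-\beta)p_v$. As $U$ is bounded, on every sample
\begin{equation}
  |\eta_v|\le CU(U+W),\qquad |\delta_v|\le C(U+W).
  \label{eq:det}
\end{equation}

\paragraph{Step 2: the sandwich.}
For $j\in I_v$, the definition of the score reads
\begin{equation}
  S_j=\beta+w_j^\top e_j+z_j^\top\delta_v .
  \label{eq:score}
\end{equation}
By \eqref{eq:det} and \eqref{eq:mom}, the last term is bounded in absolute value by $C(U+W)=o_P(1)$, uniformly in $j$. Lemma~\ref{lem:sd} and the law of large numbers give $s^2(S)\toP\Var(w_j^\top e_j)$.

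\paragraph{Step 3: the estimator.}
Put $\pi_v=J_v/J$. Each cluster lies in exactly $V-1$ training sets, so $(V-1)\bar\xi=\sum_v(1-\pi_v)P_{-v}\xi$. Averaging \eqref{eq:score} and using $(\EE z_j)^\top\delta_v=\kappa(P_{-v}\xi+\eta_v)$ gives
\[
  \bar S-\beta-\frac1J\sum_jw_j^\top e_j-\kappa\bar\xi
  =\sum_v\Bigl\{\pi_v(\bar z_v-\EE z_j)^\top\delta_v+\kappa\pi_v\eta_v
   +\kappa\,\frac{V\pi_v-1}{V-1}\,P_{-v}\xi\Bigr\}.
\]
By \eqref{eq:det} and $|V\pi_v-1|\le V/J$, the right side is at most $C(U^2+UW+W/J)$ in absolute value. Its $L^2$ norm is $O(J^{-1})$ by \eqref{eq:mom}. \qed

\section{Proof of Theorem~\ref{thm:own} (Own-Cluster Limits)}\label{sm:own}

We have $\EE h_j=0$ and $\EE[h_{jt}A_{jt}]=1$. Proposition~\ref{prop:w} therefore applies to both estimators, with the following values; the last entry uses $\one^\top c_j/T=\kM a_j$.
\[
\begin{array}{c|cccc}
 & w_j & \kappa & w_j+\kappa\tilde a_j & (w_j+\kappa\tilde a_j)^\top e_j\\ \hline
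\Psihat & h_j/T & 0 & h_j/T & D_j\\
\Psiown & (h_j-\bar h_j\one)/T & \kM & c_j/T & \phi_j
\end{array}
\]
This gives both expansions. The vector $e_j$ is centered and independent of $A_j$, with covariance $\sigma_b^2\one\one^\top+(\sigma_\varepsilon^2/m)I$. For any vector $f=f(A_j)$, it follows that $\EE[f^\top e_j]=0$ and
\[
  \Var(f^\top e_j)=\sigma_b^2\,\EE[(\one^\top f)^2]+\frac{\sigma_\varepsilon^2}{m}\,\EE|f|^2 .
\]
The choices $f=h_j/T$, $c_j/T$ and $(h_j-\bar h_j\one)/T$ give $\sigIF$, $\sigown$ and $\sigsand$, respectively. The two sandwich limits now follow from the proposition, and the normal limit from the central limit theorem. After multiplication by $\sqrt J$, both expansion errors tend to zero in $L^2$. By Cauchy--Schwarz they do not affect limiting variances or covariances. This gives $J\Var(\Psihat)\to\sigIF$, $J\Var(\Psiown)\to\sigown$, and part (iv).

It remains to check positivity. Since $\Cov(A_{js},A_{jt})=g_{s\wedge t}(1-g_{s\vee t})>0$,
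\[
  \kM=\frac1{T^2}\sum_{s,t}\frac{\Cov(A_{js},A_{jt})}{g_t(1-g_t)}>0,\qquad
  \EE[a_j^2]=\frac1{c_g^2}\sum_{s,t}\Cov(A_{js},A_{jt})>0 .
\]
Thus $\one^\top c_j=T\kM a_j$ is not almost surely zero, so $\EE[c^2]>0$ and $\sigown>0$. The ratio limit in (iii) follows. The bound on $\rho_{\mathrm{own}}$ comes from $\sigown\ge\kM^2\EE[a_j^2]\sigma_b^2$, and it is a constant multiple of $1/m$. \qed

\end{document}
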